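# Making E-matching Termination Proofs and Verdicts Independent of Backtracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ge, Garcia and Summers prove termination of E-matching in a model that follows a single branch of the search. We show that such proofs do not carry over to solvers that keep their instances when they backtrack. Even their set theory axiomatisation then has an infinite run.

We close this gap with a polynomial-time compilation of axioms and queries. On a compiled problem, all sound solvers that give up only when E-matching is exhausted agree whenever they answer. Suppose also that the solver skips instances congruent to earlier ones and invents no uninterpreted terms and no equalities on uninterpreted sorts. Then all runs on the compiled problem are finite if and only if the original problem terminates on single branches, where splitting is allowed also on satisfied clauses. For arbitrary axiomatisations, a depth-bounded variant gives both agreement and termination under the same assumptions on the solver.

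## 1 Introduction

Program verifiers describe their data types to SMT solvers through quantified axioms, and they steer instantiation with triggers. The author of such axioms wants instantiation to stop. They also want the answer to be determined by the problem. In practice an irrelevant edit can change the search and break a proof, which is known as the butterfly effect [9].

Ge, Garcia and Summers [8] address the first wish. They give an operational model of E-matching and prove that a set theory axiomatisation, adapted from Dafny and Viper, terminates on every ground input. Their stated purpose is a guarantee about solvers such as Z3 and cvc5.

Their model never undoes a case split. The standard instantiation loop [12] does, and it keeps the instances that it made in the abandoned case. We show that this difference invalidates the guarantee. We then restore the guarantee by rewriting the solver's input, and the same rewriting makes the answer independent of the search.

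Our contributions are as follows:

1. We extend the model with backtracking and give two axiomatisations that terminate in the model of [8] but have infinite solver runs. One of them is the case study of [8] (Theorem 1).
2. We compile each quantifier into one new quantifier. On the result, sound solvers that give up only after exhausting E-matching cannot disagree (Theorem 2).
3. We prove that all runs on the compiled problem are finite exactly when all single-branch traces of the original are finite (Theorem 3). Traces here may split satisfied clauses, a slightly stronger termination requirement than that of [8], and one that their case study meets. Runs skip congruent instances and do not invent uninterpreted terms or equalities on uninterpreted sorts.
4. For any axiomatisation, including one with matching loops, we compile a depth bound into the axioms. All runs then terminate and agree (Theorem 4).

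Dross et al. [7] obtained termination and completeness guarantees by building guarded instances into a modified solver. We take from them the ideas of guarding instances and of reading triggers logically. Our task is to make a solver that knows nothing of these guards enforce them.

## 2 Problem Statement

### 2.1 Matching Loops across Branches

**Example 1.** Take sorts $X,Y$, functions $a,b,c:X\to Y$ and $g:Y\times X\to X$, and the axioms

$$\begin{aligned}
q_1:\ &\forall x.\,[P(x)]\ \ R(x,a(x))\wedge\big(a(x)=b(x)\vee b(x)=c(x)\big)\\
q_2:\ &\forall x.\,[R(x,b(x))]\ \ S(x,b(x))\wedge a(x)\ne b(x)\\
q_3:\ &\forall x.\,[S(x,c(x))]\ \ g(a(x),x)=x\wedge P(g(c(x),x)).
\end{aligned}$$

On one branch, passing from $q_1$ through $q_2$ to $q_3$ requires $a(x)=b(x)=c(x)$. Then $g(c(x),x)$ equals $x$, and the loop closes.

Now give a backtracking solver the query $P(e)$. It instantiates $q_1$ and tries $a(e)=b(e)$. This triggers $q_2$, which refutes the choice. The solver switches to $b(e)=c(e)$ but keeps $S(e,b(e))$, so $q_3$ fires. This time $g(c(e),e)$ is new, and the process repeats for ever.

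**Example 2.** Replace the body of $q_3$ by $x\ne x$. A solver that tries the first disjunct of $q_1$ first answers *unsat*. A solver that tries the second finds no further match and answers *unknown*.

### 2.2 Objectives

Retained instances cause both failures. Their terms trigger further matches after the reason for creating them has gone. We therefore want a transformation with three properties:

1. An instance has no effect while its trigger is unmatched.
2. No decision of the SAT engine can switch it back on.
3. Case analysis, congruence closure and theory reasoning are still done by the solver.

The second property rules out an ordinary guard literal, because the SAT engine may decide that literal to be true.

## 3 An Operational Semantics for Backtracking Solvers

### 3.1 Preliminaries

Fix a many-sorted signature $\Sigma$ in which every sort has a ground term. Fix also a first-order background theory, which includes the Booleans. Satisfiability and consistency are always modulo this theory.

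A *literal* is $s=t$ or $s\neq t$. We write $P(\vec t)$ for $P(\vec t)=\top$ and $\neg P(\vec t)$ for $P(\vec t)=\bot$. A *disjunct* is a finite non-empty set of literals, read as a conjunction. Only Sec. 4.3 needs disjuncts with several literals. A *clause* is a finite non-empty disjunction of disjuncts, and it is a *unit* if it has just one.

A *quantifier* has the form $\forall\vec x.\,[T_1]\dots[T_m]\,A$. Its body $A$ is a finite set of clauses. Each *trigger* $T_i$ is a finite set of non-variable terms that together contain all of $\vec x$. An *instance* $(q,\vec r)$ binds the variables of $q$ to ground terms $\vec r$. We write $t[\vec r]$ for the result of this substitution.

A *problem* $(W,\varphi)$ consists of a finite set $W$ of quantifiers and a finite set $\varphi$ of ground clauses, the *query*. We treat $\varphi$ as one more quantifier, with no variables and one empty trigger, and identify it with its only instance.

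Nested quantifiers are handled by naming. An inner quantifier with outer variables $\vec y$ is replaced by a fresh atom $Q(\vec y)$ and moved to the top level. There we add $Q(\vec y)$ to its triggers and $Q(\vec y)\ne\top$ to its clauses. The atom plays the role of a parameterised tag in [8].

### 3.2 Branches and Traces

**Definition 1 (Branches).** A *branch* $B$ is a set of ground literals. Let $\approx_B$ be the congruence on ground terms generated by the equalities of $B$, without theory reasoning.

- A term is *known* if it is $\approx_B$-equal to a term occurring in $B$.
- An instance $(q,\vec r)$ is *matched* if, for some trigger $T$ of $q$, all terms of $T[\vec r]$ are known.
- Instances $(q,\vec r)$ and $(q,\vec r\,')$ are *equivalent* if $\vec r\approx_B\vec r\,'$.
- Given a set $H$ of instances, an instance is *enabled* for $(B,H)$ if it is matched and is equivalent to no member of $H$.

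**Definition 2 (Traces).** A *trace* is a sequence of states $(B,H)$. Initially $H=\{\varphi\}$ and $B$ consists of the literals of the unit clauses of $\varphi$. There are two kinds of step.

- (inst) Add an enabled instance to $H$, and add the literals of its unit clauses to $B$.
- (split) For some $(q,\vec r)\in H$ and disjunct $d$ of $q$ with $d[\vec r]\not\subseteq B$, add $d[\vec r]$ to $B$.

A trace is *consistent* if all its branches are.

This is the model of [8] without the side condition that a split clause be unsatisfied so far. Termination of our traces therefore implies termination of theirs. Every infinite trace has infinitely many (inst) steps.

**Definition 3 (Open Problems).** A branch $B$, possibly infinite, is *saturated* if it contains a disjunct of every clause of every matched instance, including $\varphi$. A problem is *open* if it has a consistent saturated branch.

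Openness is invariant under renaming and reordering. A problem that is not open stays so when axioms or query clauses are added.

### 3.3 Solver Runs

For a finite set $D$ of instances, let $F(D)$ be the set of their ground clauses.

**Definition 4 (Contexts).** A *context* for $D$ is a finite branch $M$ such that:

1. $M$ contains the literals of all unit clauses of $F(D)$.
2. Every term in $M$ with an uninterpreted head symbol occurs in $F(D)$.
3. Every equality in $M$ between distinct terms of an uninterpreted sort is an atom of $F(D)$.

A context is *full* if it is consistent and contains a disjunct of every clause of $F(D)$.

**Definition 5 (Runs).** A *run* is a sequence $D_0=\{\varphi\},D_1,\dots$ of sets of instances. Each round chooses any context $M$ for $D_i$. It adds a non-empty set of instances that are enabled for $(M,D_i)$ and whose bindings occur in $M$.

A run is *lazy* if all its contexts are full. It is *exhaustive* if each round leaves nothing enabled for $(M,D_{i+1})$.

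At $D$, a run may answer *unsat* if $F(D)$ is unsatisfiable. It may answer *unknown* if nothing is enabled for $(M,D)$ for some full context $M$.

Successive contexts need not be related. The definition thus allows any decision heuristic, backjumping, restarts, clause learning over existing atoms, and splitting on equalities of interpreted sorts. A lazy run can always either continue or answer. As in [8], termination refers to instantiation, and we do not model the ground search between rounds.

**Proposition 1.** *A problem is open if $W\wedge\varphi$ is satisfiable, and also if some run answers unknown. Conversely, if a problem is open and all its traces are finite, then some run answers unknown.*

So, when traces terminate, the problems that are not open are exactly those on which no run can give up. The proof is in Appx. A.

### 3.4 Traces Do Not Bound Runs

Let $W_{\rm set}$ be the set theory axiomatisation of [8, Appx. C.1], and write $\cup$ for its function *union*.

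**Theorem 1 (Divergence under Backtracking).** *For the axioms of Example 1 and for $W_{\rm set}$, every trace on every query is finite. Nevertheless, each has an infinite run that is lazy and exhaustive. The queries are, respectively, $P(e)$ and*

$$(a=b\vee b=c\vee c=a)\ \wedge\ a\cup(a\cup e)=a\cup e .$$

The proof is in Appx. B. The first run backtracks only on conflicts and never has a choice of instance or binding. The second relies on the solver revising its choice in the first clause, and on which term of a congruence class it binds.

## 4 Proving Termination and Agreement for Backtracking Solvers

### 4.1 The Compilation

**Idea 1.** Keep a copy of the branch in fresh *shadow* sorts, and match only against that copy.

**Idea 2.** Represent "this term is known" by the equality of a token with a constant $\mathsf{tt}$. A trigger can test this equality without its being an atom of any clause.

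**Idea 3.** Update the copy through unit equations only. The SAT engine cannot decide them, and congruence closure withdraws their consequences on backtracking.

For each sort $\sigma$ and symbol $f$, interpreted or not, introduce an uninterpreted shadow sort $\sigma^\circ$ and symbol $f^\circ$. The shadow $t^\circ$ of a term replaces every symbol by its shadow and moves every variable to its shadow sort. Introduce an uninterpreted sort $\mathsf{Tok}$ with a constant $\mathsf{tt}$, and the following uninterpreted symbols.

| Symbol | Type | Intended meaning |
|---|---|---|
| $\mathsf{kn}_f$ | shadow arguments of $f$ to $\mathsf{Tok}$ | this application of $f$ is known |
| $\mathsf{act}_q$ | shadow variables of $q$ to $\mathsf{Tok}$ | this instance is matched |
| $\mathsf{sel}_d$ | as $\mathsf{act}_q$, for each disjunct occurrence $d$ in $q$ | this disjunct is selected |
| $\mathsf{val}$ | $\sigma^\circ\to\sigma$ | the value of a shadow |
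| $\mathsf{if}$ | $\mathsf{Tok}^n\times\tau\times\tau\to\tau$, for new sorts $\tau$ | a conditional |
| $\mathsf{holds}$, $\mathsf{on}$ | predicates on $\mathsf{Tok}$ and $\mathsf{Tok}^n$ | tests on tokens |

For token terms $a_1,\dots,a_n$, let $a_1,\dots,a_n\Rightarrow s=t$ abbreviate the two unit clauses

$$\mathsf{if}(a_1,\dots,a_n,s,t)=s,\qquad \mathsf{if}(\mathsf{tt},\dots,\mathsf{tt},s,t)=t .$$

If every $a_i$ equals $\mathsf{tt}$, congruence gives $s=t$. This is a variant of the equational encodings of Horn clauses studied by Claessen and Smallbone [6].

**Definition 6 (Compilation).** Let $q$ have variables $\vec x$. The quantifier $q^*$ binds the same variables at their shadow sorts. For each trigger $T=\{f_1(\vec u_1),\dots,f_n(\vec u_n)\}$ of $q$, put

$$K_T=\mathsf{kn}_{f_1}(\vec u_1^{\,\circ}),\dots,\mathsf{kn}_{f_n}(\vec u_n^{\,\circ}),$$

and give $q^*$ the trigger $[\mathsf{on}(K_T)]$. The body of $q^*$ consists of the following clauses.

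- **(C1)** For each trigger $T$: $\ K_T\Rightarrow\mathsf{act}_q(\vec x)=\mathsf{tt}$.
- **(C2)** For each clause $C$ of $q$: $\ \bigvee_{d\in C}\mathsf{sel}_d(\vec x)=\mathsf{tt}$.
- **(C3)** For each disjunct $d$: $\ \mathsf{act}_q(\vec x),\mathsf{sel}_d(\vec x)\Rightarrow E$. Here $E$ ranges over $s^\circ=t^\circ$ for the equalities $s=t$ in $d$, and over $\mathsf{kn}_f(\vec u^{\,\circ})=\mathsf{tt}$ for the subterms $f(\vec u)$ of $d$.
- **(C4)** For each disequality $s\ne t$ in a disjunct $d$: $\ \neg\mathsf{holds}(\mathsf{act}_q(\vec x))\vee\neg\mathsf{holds}(\mathsf{sel}_d(\vec x))\vee\mathsf{val}(s^\circ)\ne\mathsf{val}(t^\circ)$.
- **(C5)** For each non-variable subterm $u$ of the body of $q$: $\ \mathsf{val}(u^\circ)=u[\mathsf{val}(\vec x)]$.

Put $W^*=\{q^*\mid q\in W\}$. The query $\varphi^*$ consists of (C1)–(C5) for $\varphi$, the unit $\mathsf{holds}(\mathsf{tt})$, and a unit $\mathsf{on}(\mathsf{tt},\dots,\mathsf{tt})$ for each trigger size in $W$.

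The compilation takes polynomial time, and $W^*$ does not depend on the query. The SAT engine may decide $\mathsf{holds}(a)$, but doing so does not merge $a$ with $\mathsf{tt}$. Its only influence on the shadow sorts is through the selectors in (C2).

**Example 3.** In Example 1, the token $\mathsf{kn}_R(e^\circ,b^\circ(e^\circ))$ equals $\mathsf{tt}$ only while the first disjunct of $q_1$ is selected. After the backjump the instance of $q_2^*$ remains, but it no longer makes a $\mathsf{kn}_S$ token equal to $\mathsf{tt}$. So $q_3^*$ is not matched.

### 4.2 Agreement and Termination Theorems

**Theorem 2 (Agreement).** *For every problem, the following are equivalent:*

1. *$(W,\varphi)$ is open.*
2. *$W^*\wedge\varphi^*$ is satisfiable.*
3. *$(W^*,\varphi^*)$ is open.*

*Hence all runs on $(W^*,\varphi^*)$ that answer give the same answer. It is unsat exactly when $(W,\varphi)$ is not open, and then $W\wedge\varphi$ is unsatisfiable.*

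The equivalence does not mention runs. It therefore applies to every sound solver that gives up only at a consistent branch that is saturated up to congruence. Such a solver may forget instances, invent atoms or use other instantiation methods.

**Theorem 3 (Termination).** *All runs on $(W^*,\varphi^*)$ are finite if and only if all traces of $(W,\varphi)$ are finite. Moreover, if all consistent traces of $(W,\varphi)$ are finite, then all lazy runs on $(W^*,\varphi^*)$ are finite.*

Both proofs are in Appx. C. The second statement of Theorem 3 allows termination arguments that use the background theory to exclude branches. Together with Theorem 1, the two theorems repair the case study of [8].

**Corollary 1.** *For every query $\varphi$, all runs on $(W_{\rm set}^*,\varphi^*)$ are finite, and all their answers agree.*

On a compiled problem each $D$ has finitely many successors, since bindings occur in $F(D)$. If all runs are finite, König's lemma shows that together they use only finitely many instances. The same finite set bounds a solver that drops its most recent instances when it backjumps, provided that its contexts are contexts for the instances that remain.

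### 4.3 Axiomatisations with Matching Loops

When no termination proof is available, we first build a depth bound $k\ge1$ into the problem. For each symbol $f$, add symbols $f_0,\dots,f_k$ with the argument sorts of $f$ and a fresh result sort. For a disjunct $d$, put

$$d^j=d\cup\{f_i(\vec u)=f_i(\vec u)\mid f(\vec u)\text{ is a subterm of }d,\ j\le i\le k\}.$$

Let $\varphi_k$ be $\varphi$ with every $d$ replaced by $d^0$. Let $W_k$ contain a copy $q^j$ of each $q\in W$ for $1\le j\le k$. In $q^j$, each disjunct $d$ becomes $d^j$, and each trigger $T$ becomes

$$\{f_{j-1}(\vec u)\mid f(\vec u)\text{ is a subterm of }T\}.$$

**Theorem 4 (Depth Bounds).** *For every problem and every $k\ge1$, all runs on $(W_k^*,\varphi_k^*)$ are finite and all their answers agree. If the answer is unsat, then it is unsat for all larger $k$, and $W\wedge\varphi$ is unsatisfiable. The answer is unsat for some $k$ if and only if $(W,\varphi)$ is not open.*

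The proof is in Appx. D.

## 5 Related Work

Our traces adapt the model of Ge et al. [8], and our trace termination proof for $W_{\rm set}$ follows their bound on equivalence classes. Theorem 1 does not contradict their theorem. It shows that the step from their model to a solver needs a further argument.

Dross et al. [7] are the closest predecessors of Sec. 4. They interpret triggers with a predicate for known terms, and our notion of openness is modelled on that interpretation. They prove soundness, completeness and termination for a DPLL(T) calculus extended with guarded clauses, implemented in Alt-Ergo. Their framework also covers fair termination and matching modulo the background theory, which ours does not. Their guarantees depend on the rules of that calculus, whereas ours come from the input.

Solvers differ in what they retain. The loop in [12] accumulates instances, and Sundance [13] keeps instantiated terms permanently. The design in [11] deletes instances on backtracking. The recent calculus of Briefs and Weidenbach [4] is proved terminating under the assumption that instantiation is applied finitely often. Bansal et al. [3] and Lynch and Miner [10] obtain complete triggers for local and for saturated axioms, respectively.

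Cebeci et al. [5] show that the accounting of instantiation depth can make verdicts unstable, and they give a confluent accounting that is implemented inside Z3. Our depth marks resemble their generations and the fuel parameters of Amin et al. [1]. Theorem 4 needs no accounting in the solver and gives agreement between different solvers. Amrollahi et al. [2] reduce instability by normalising the input, which addresses changes to the input but not changes to the solver.

## 6 Conclusion and Future Work

Termination on single branches does not imply termination under backtracking. After compilation it does, for the traces and runs defined here, and the answer no longer depends on the search.

The results have limits. They concern answers and numbers of rounds, not running time, and we have not measured the cost of the compilation. A proof that only some runs would find, as in Example 2, is lost. The termination results assume Definitions 4 and 5, so features that create new equality atoms, such as dynamic Ackermannisation, must be off for the new sorts. We leave open whether a similar compilation exists when termination depends on fairness or on never splitting a satisfied clause.

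## References

1. N. Amin, K. R. M. Leino, T. Rompf. Computing with an SMT solver. TAP 2014.
2. D. Amrollahi, M. Preiner, A. Niemetz, A. Reynolds, M. Charikar, C. Tinelli, C. Barrett. Towards SMT solver stability via input normalization. arXiv:2410.22419.
3. K. Bansal, A. Reynolds, T. King, C. Barrett, T. Wies. Deciding local theory extensions via E-matching. CAV 2015.
4. Y. Briefs, C. Weidenbach. Extending SMT solving with non-ground clause learning. arXiv:2609.11509.
5. C. Cebeci, N. Bjørner, G. Candea, C. Pit-Claudel. A deeper look at depth: stable generation accounting for quantifier reasoning. arXiv:2609.26345.
6. K. Claessen, N. Smallbone. Efficient encodings of first-order Horn formulas in equational logic. IJCAR 2018.
7. C. Dross, S. Conchon, J. Kanig, A. Paskevich. Adding decision procedures to SMT solvers using axioms with triggers. J. Autom. Reasoning 56, 2016.
8. R. Ge, R. Garcia, A. J. Summers. A formal model to prove instantiation termination for E-matching-based axiomatisations (extended version). arXiv:2404.18007.
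9. K. R. M. Leino, C. Pit-Claudel. Trigger selection strategies to stabilize program verifiers. CAV 2016.
10. C. Lynch, S. Miner. Complete trigger selection in satisfiability modulo first-order theories. arXiv:2306.09436.
11. L. de Moura, N. Bjørner. Efficient E-matching for SMT solvers. CADE 2007.
12. A. Reynolds, H. Barbosa, P. Fontaine. Revisiting enumerative instantiation. TACAS 2018.
13. A. Shah et al. Sundance: a simple SMT solver for program verification. arXiv:2611.05668.

## A Properties of the Semantics

**Lemma 1.**

(a) *If $t$ is known in $B$ and $f(\vec u)$ is a subterm of $t$, then some $f(\vec v)$ with $\vec v\approx_B\vec u$ occurs in $B$. In particular, subterms of known terms and bindings of matched instances are known.*

(b) *In a state $(B,H)$ of a trace, we can take $f(\vec v)=w[\vec r]$, where $(q,\vec r)\in H$ and $w$ is a non-variable subterm of the body of $q$.*

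(c) *Let $V$ be a finite set of terms and let $q$ have $n$ variables. Suppose that, in a trace, every binding for $q$ is congruent to a member of $V$ when it is made. Then $q$ is instantiated at most $|V|^n$ times.*

*Proof.* (a) Terms occurring in $B$ have the stated property. Replace, inside a term with the property, one side of an equality of $B$ by the other. Each subterm of the result is unchanged, or occurs in $B$, or keeps its head and has congruent arguments. So the property is preserved, and such replacements generate $\approx_B$.

(b) Use induction on the trace. A subterm of a newly added $d[\vec r]$ either has the stated form or is a subterm of $\vec r$. In the second case it was already known.

(c) The congruence only grows. If two instances were assigned the same tuple from $V$, the later one would not be enabled. ∎

Call a trace *tidy* if every binding occurs in the branch at which it is made.

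**Lemma 2.** *If there is an infinite trace, there is an infinite tidy trace. If all traces are finite, then only finitely many pairs ($\approx_B$, terms known in $B$) arise in traces. The latter also holds with consistent traces in place of traces.*

*Proof.* Call two states *alike* if they have the same congruence and, up to that congruence, the same literals and instances. By Lemma 1(a), alike states have the same known terms and enabled instances. Their branches are logically equivalent.

An (inst) step from one state can be imitated from the other by a tidy (inst) step with congruent bindings. A (split) step can be imitated by at most one (split) step. In both cases the resulting states are alike. So every trace is imitated by a tidy trace with as many (inst) steps.

Tidy traces form a finitely branching tree, as do consistent tidy traces. By König's lemma, such a tree is finite if it has no infinite path. ∎

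*Proof of Proposition 1.* The ground literals true in a model of $W\wedge\varphi$ form a consistent saturated branch.

Next let $M$ be full, with nothing enabled for $(M,D)$. Close $M$ under replacing the sides of literals by $\approx_M$-equal terms. This preserves consistency, the congruence and the known terms. Every matched instance is equivalent to a member of $D$, so the resulting branch is saturated.

Conversely, let $B_\infty$ be consistent and saturated. Extend a tidy trace as far as possible, splitting only on disjuncts contained in $B_\infty$. Its branches stay within $B_\infty$, and it ends in some state $(B,H)$. Its (inst) steps form a run whose contexts are the current branches. By maximality, $B$ is a full context for $H$ and nothing is enabled. ∎

## B Proof of Theorem 1

### B.1 The Axioms of Example 1

*Traces.* Let the query have $n$ subterms of sort $X$. Call a term *old* if it is currently congruent to one of them. As in Lemma 1(c), $q_3$ is instantiated at old terms at most $n$ times.

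Suppose that $q_3$ is instantiated at a term $r$ that is not old. By Lemma 1(b), the known term $S(r,c(r))$ comes from an instance of $q_2$ at a term congruent to $r$. Hence $b(r)\approx c(r)$, and $R(r,b(r))$ is known. That term in turn comes from $q_1$, so $a(r)\approx b(r)$. After the step, therefore, $g(c(r),r)\approx g(a(r),r)\approx r$.

Only $q_3$ creates terms of sort $X$. So every known term of sort $X$ is congruent to one of at most $2n$ terms: those of the query, and the terms $g(c(r),r)$ created at old $r$. Lemma 1(c) shows that the trace is finite.

*The run.* Put $e_0=e$ and $e_{i+1}=g(c(e_i),e_i)$. For $i=0,1,\dots$, use three rounds to instantiate $q_1$, $q_2$ and $q_3$ at $e_i$. Each of the three contexts contains the current units and $b(e_j)=c(e_j)$ for all $j<i$. The second also contains $a(e_i)=b(e_i)$, and the third contains $b(e_i)=c(e_i)$ instead.

Interpret $X$ as $\mathbb N$ and $Y$ as $\{0,1\}$, with $e=0$, $a(m)=0$, $c(m)=1$ and $g(y,m)=m+y$. Let all predicates be true. Let $b(m)=1$, except that $b(i)=0$ for the second context. These are models of the contexts, so the contexts are full. They also show that the $e_j$ are pairwise incongruent.

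Thus the stated instance is enabled in each round. It is the only one up to equivalence. All instances at $e_j$ with $j<i$ have been made, and the later axioms at $e_i$ need an $R$-term or $S$-term that does not yet exist. ∎

### B.2 The Set Theory Axiomatisation

We use the following facts, which can be read off from [8, Appx. C.1].

- Variables range over sets and elements. Element terms in bodies are variables or Skolem functions applied to set variables.
- Every set term in a body occurs in each trigger of its axiom, with two exceptions. One is the constant *empty*. The other is the left sides of the equalities $\mathit{diff}(s_1\cup s_2,s_1)=s_2$ and $\mathit{diff}(s_1\cup s_2,s_2)=s_1$ in (union-disjoint).
- Every axiom that mentions $\cup$ has $s_1\cup s_2$ in each trigger. The only other $\cup$-terms are the trigger $(s_1\cup s_2)\cup s_2$ of (union-right) and the trigger of

$$\text{(union-left)}\qquad\forall s_1,s_2.\,[s_1\cup(s_1\cup s_2)]\ \ s_1\cup(s_1\cup s_2)=s_1\cup s_2 .$$

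*Traces.* Let $V$ consist of *empty* and the set terms of the query. By induction on the trace, every known set term is congruent to a member of $V$, since each exceptional *diff* term is equated with a known term by the literal that introduces it. So every known element term is congruent to a query term or to a Skolem term over $V$. Lemma 1(c) applies.

*The run.* Let $p_1,p_2,\dots$ be the periodic sequence $a,b,c,a,\dots$. Put $r_0=e$ and $r_k=p_k\cup r_{k-1}$. The query contains $p_1\cup r_1=r_1$.

For round $k\ge1$, interpret the axioms in the subsets of $\{0,1\}$, choosing witnesses for the Skolem functions. Set $p_k=p_{k+1}=e=\{0\}$ and $p_{k+2}=\{0,1\}$. Let the context $M_k$ assign to every atom of $F(D)$ its truth value in this model. It is full.

Round $k$ instantiates (union-left) at $(p_{k+1},r_k)$. This instance is matched because $M_k$ contains $p_k=p_{k+1}$ and $p_k\cup r_k=r_k$. It yields $p_{k+1}\cup r_{k+1}=r_{k+1}$. The round also adds all other enabled instances, up to equivalence. For axioms that mention $\cup$, it binds $s_1,s_2$ to the arguments of an occurring $\cup$-term, as Lemma 1(a) permits.

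It remains to show that the first instance is enabled. Say that a term has *index* $j$ if the (union-left) equations in $F(D)$, including the one in the query, make it equal to $r_j$. We maintain the following invariants before round $k$:

1. Every $\cup$-term has first argument $a$, $b$ or $c$. Both the term and its second argument have an index at most $k$.
2. In every instance of (union-left), the binding of $s_2$ has an index below $k$.
3. Only the introduction and elimination axioms for *union*, *diff* and *disjoint*, together with (union-disjoint) and (union-left), have been instantiated.

By 1, both arguments of every $\cup$-term contain $0$ in the model, so the equalities from (union-disjoint) are false. By 3, the only set equalities in $M_k$ are then $p_k=p_{k+1}$ and the (union-left) equations.

These equalities hold in an algebra of words. Map $p_k$ and $p_{k+1}$ to the letter $\alpha$, map $p_{k+2}$ to $\beta$, and map $e$ to $\gamma$. Let $\cup$ concatenate words and collapse adjacent repeated letters. Make the other sorts singletons and interpret the other symbols arbitrarily. Terms congruent in $M_k$ then have the same word.

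The word of $r_k$ is longer than that of every $r_j$ with $j<k$, since the lengths are non-decreasing and the word of $r_{k-1}$ does not start with $\alpha$. By 2, the instance at $(p_{k+1},r_k)$ is enabled.

Words of occurring $\cup$-terms end in $\gamma$, so no such term is congruent to $a$, $b$ or $c$. Hence (union-right) is unmatched. The triggers of all other axioms excluded by 3 contain a symbol that does not occur. This preserves 3, and our choice of bindings preserves 1 and 2. ∎

## C Proofs of Theorems 2 and 3

### C.1 Two Lemmas on the Compiled Clauses

Let $\equiv$ be a congruence on the ground terms of the compiled signature. It *records* a ground $\Sigma$-term $t=f(\vec u)$ if

$$\mathsf{kn}_f(\vec u^{\,\circ})\equiv\mathsf{tt}\quad\text{and}\quad\mathsf{val}(t^\circ)\equiv t .$$

It records a literal if it records all its subterms and, when the literal is $s=t$, also $s^\circ\equiv t^\circ$.

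**Lemma 3 (Propagation).** *Suppose that $\equiv$ records every literal of $B$.*

(a) *If $s\approx_B t$, then $s^\circ\equiv t^\circ$ and $s\equiv t$. Every known term is recorded.*

(b) *If $(q,\vec r)$ is matched in $B$ through $T$, then every token in $K_T[\vec r^{\,\circ}]$ is $\equiv\mathsf{tt}$.*

(c) *Suppose also that $\equiv$ contains the unit equations of $(q^*,\vec r^{\,\circ})$ and that $\mathsf{sel}_d(\vec r^{\,\circ})\equiv\mathsf{tt}$. Then $\equiv$ records $d[\vec r]$. Moreover, $d[\vec r]$ is true in every model of $\equiv$, $\mathsf{holds}(\mathsf{tt})$ and the clauses of $(q^*,\vec r^{\,\circ})$.*

*Proof.* (a) For an equality $s=t$ of $B$ we have $s^\circ\equiv t^\circ$, and so $s\equiv\mathsf{val}(s^\circ)\equiv\mathsf{val}(t^\circ)\equiv t$. Both facts extend to the generated congruence. Lemma 1(a) then shows that known terms are recorded.

(b) The terms of $T[\vec r]$ are known, so (a) applies.

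(c) By (b) and (C1), $\mathsf{act}_q(\vec r^{\,\circ})\equiv\mathsf{tt}$. So all conclusions $E$ of (C3) for $d$ hold in $\equiv$. Subterms of $\vec r$ are known and hence recorded. Every other subterm of $d[\vec r]$ is $u[\vec r]$ for a non-variable subterm $u$ of $d$. Its token is $\equiv\mathsf{tt}$ by (C3), and (C5) gives

$$\mathsf{val}(u[\vec r]^\circ)\equiv u[\mathsf{val}(\vec r^{\,\circ})]\equiv u[\vec r].$$

So $d[\vec r]$ is recorded. In a model as described, its equalities hold as in (a), and its disequalities hold by (C4). ∎

For the opposite direction we interpret the new sorts. Let $B$ be a branch. For each disjunct $d$, let $S_d$ be a set of binding tuples that is closed under $\approx_B$. Define the structure $I(B,S)$ as follows.

- Shadow sorts consist of the $\approx_B$-classes $[t]$ of ground $\Sigma$-terms, and $f^\circ$ acts as $f$.
- $\mathsf{Tok}=\{0,1\}$ and $\mathsf{tt}=1$.
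- $\mathsf{kn}_f([\vec u])=1$ iff $f(\vec u)$ is known in $B$.
- $\mathsf{act}_q([\vec r])=1$ iff $(q,\vec r)$ is matched in $B$.
- $\mathsf{sel}_d([\vec r])=1$ iff $\vec r\in S_d$.
- $\mathsf{if}(\vec a,u,v)$ is $v$ if all $a_i$ are $1$, and $u$ otherwise.

Unless stated otherwise, we make all original sorts singletons, including the Booleans. We then use the structure only to evaluate equalities. Say that $B$ *has* $d$ at $\vec r$ if $d[\vec r\,']\subseteq B$ for some $\vec r\,'\approx_B\vec r$.

**Lemma 4 (Interpretation).** *$I(B,S)$ satisfies (C1) everywhere. It satisfies (C3) for $d$ at $[\vec r]$ if $(q,\vec r)$ is unmatched, or $\vec r\notin S_d$, or $B$ has $d$ at $\vec r$.*

*Proof.* The two equations for $\vec a\Rightarrow s=t$ hold exactly when the corresponding implication does. For (C1), that implication is the definition of matching. For (C3), a premise fails in the first two cases. In the third, the subterms of $d[\vec r]$ are known and its equalities lie in $\approx_B$. ∎

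### C.2 Proof of Theorem 2

*1 ⇒ 2.* Let $B$ be saturated, with model $\mathfrak A$. Put $\vec r\in S_d$ if $(q,\vec r)$ is unmatched or $B$ has $d$ at $\vec r$. Use $I(B,S)$ on the new sorts and $\mathfrak A$ on the original ones. Let $\mathsf{val}([t])$ be the value of $t$ in $\mathfrak A$, which is well defined because $\mathfrak A$ satisfies $B$. Let $\mathsf{holds}$ be true exactly at $1$, and let $\mathsf{on}$ be true everywhere.

Lemma 4 gives (C1) and (C3), and saturation gives (C2). If both tokens in (C4) are $1$, then $B$ has $d$ at $\vec r$, so the disequality is true in $\mathfrak A$. Both sides of (C5) denote the value of $u[\vec r]$.

*2 ⇒ 3.* This is part of Proposition 1.

*3 ⇒ 1.* Let $N$ be a saturated branch for $(W^*,\varphi^*)$, with model $\mathfrak A$. Let $B$ consist of the ground $\Sigma$-literals that are true in $\mathfrak A$ and recorded by $\approx_N$. It is consistent.

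Suppose that $(q,\vec r)$ is matched in $B$. Then $(q^*,\vec r^{\,\circ})$ is matched in $N$. For the query this is trivial, and otherwise it follows from Lemma 3(b), because $\mathsf{on}(\mathsf{tt},\dots,\mathsf{tt})$ occurs in $N$. So $N$ contains a literal of every clause of this instance. In particular, each clause of $q$ has a disjunct $d$ with $\mathsf{sel}_d(\vec r^{\,\circ})=\mathsf{tt}$ in $N$. Lemma 3(c) gives $d[\vec r]\subseteq B$. Thus $B$ is saturated.

Finally, the answer *unsat* refutes statement 2, and the answer *unknown* establishes statement 3 by Proposition 1. The same proposition shows that a problem which is not open is unsatisfiable. ∎

### C.3 Proof of Theorem 3

Consider a run on $(W^*,\varphi^*)$. By Definition 4(2), bindings occur in earlier clauses. It follows by induction on the run that every $\mathsf{if}$-term in $F(D)$ is the left side of a unit equation whose right side is one of its arguments. By induction on terms, the units of $F(D)$ therefore equate every term of shadow sort in $F(D)$ with the shadow of a $\Sigma$-term.

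For each instance $(q^*,\vec p)$ of the run, fix $\Sigma$-terms $\vec r$ such that $\vec p=\vec r^{\,\circ}$ follows from the unit equations present before it was added. Call $(q,\vec r)$ its *original*. The original of $\varphi^*$ is $\varphi$.

The next lemma is the central step. Whatever the solver has retained, its current context sees only a single branch.

**Lemma 5 (Simulation).** *Let $D$ occur in a run on $(W^*,\varphi^*)$, and let $M$ be a context for $D$. Some trace of $(W,\varphi)$ reaches a state $(B,H)$ such that:*

(a) *$s\approx_B t$ implies $s^\circ\approx_M t^\circ$.*

(b) *$\mathsf{kn}_f(\vec u^{\,\circ})\approx_M\mathsf{tt}$ implies that $f(\vec u)$ is known in $B$.*

(c) *If $M$ is full, then $B$ is consistent.*

*Proof.* Extend a trace as far as possible under two restrictions. Apply (inst) only to originals of members of $D$. Apply (split) to $d[\vec r]$ only if $\mathsf{sel}_d(\vec r^{\,\circ})\approx_M\mathsf{tt}$. Since $D$ is finite, the trace ends in some state $(B,H)$.

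The selector of a unit clause is itself a unit, so every disjunct added to $B$ has its selector congruent to $\mathsf{tt}$ in $M$. By Lemma 3(c) and induction on the trace, $\approx_M$ records $B$. If $M$ is full, the same lemma shows that its models satisfy $B$. This proves (a) and (c).

For (b), put $S_d=\{\vec r\mid\mathsf{sel}_d(\vec r^{\,\circ})\approx_M\mathsf{tt}\}$, which is closed under $\approx_B$ by (a). We claim that $I(B,S)$ satisfies every equality of $M$. This is trivial at the original sorts. By Definition 4(3), every non-trivial equality at a new sort comes from (C1), (C2) or (C3) of some $(q^*,\vec p)\in D$.

We treat these instances in the order in which they were added. Let $(q,\vec r)$ be the original. The earlier unit equations hold by induction, so $\vec p$ denotes $[\vec r]$.

- (C1) holds by Lemma 4.
- If $M$ contains $\mathsf{sel}_d(\vec p)=\mathsf{tt}$, then $\vec r\in S_d$, so this atom of (C2) holds.
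- For (C3), suppose that $(q,\vec r)$ is matched in $B$ and $\vec r\in S_d$. By maximality of the trace, $H$ contains an equivalent instance $(q,\vec r\,')$. Then $\vec r\,'\in S_d$, and maximality gives $d[\vec r\,']\subseteq B$. So Lemma 4 applies.

Hence terms congruent in $M$ have the same value in $I(B,S)$, and (b) follows. ∎

*Finite traces imply finite runs.* For each round, take its context $M$, a branch $B$ from Lemma 5, and one instance $(q^*,\vec p)$ that the round adds. Let $(q,\vec r)$ be the original of that instance.

Some trigger $\mathsf{on}(K_T)[\vec p]$ is known in $M$. The only $\mathsf{on}$-terms in $F(D)$, and hence in $M$, are the terms $\mathsf{on}(\mathsf{tt},\dots,\mathsf{tt})$. By Lemma 1(a), all tokens in $K_T[\vec r^{\,\circ}]$ are congruent to $\mathsf{tt}$. By Lemma 5(b), $(q,\vec r)$ is matched in $B$, so the terms $\vec r$ are known.

Label the round with $\approx_B$, $q$ and the $\approx_B$-classes of $\vec r$. By Lemma 2 there are finitely many possible labels, since a finite branch has finitely many known classes.

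Suppose that two rounds have the same label. In the context of the later round, their instances are equivalent by Lemma 5(a) and the unit equations. The earlier instance has been retained, so the later one is not enabled, a contradiction. Thus the run is finite.

For a lazy run, Lemma 5(c) shows that only consistent traces arise. This proves the second statement of the theorem.

*An infinite trace gives an infinite run.* By Lemma 2, take an infinite tidy trace $(B_i,H_i)$. Put

$$D_i=\{(q^*,\vec r^{\,\circ})\mid(q,\vec r)\in H_i\}.$$

Let $M_i$ consist of the units of $F(D_i)$ and the atoms $\mathsf{sel}_d(\vec r^{\,\circ})=\mathsf{tt}$ for which $(q,\vec r)\in H_i$ and $d[\vec r]\subseteq B_i$. This is a context for $D_i$. By Lemma 3(c) and induction, $\approx_{M_i}$ records $B_i$. By (C5) and tidiness, the shadow of every term occurring in $B_i$ occurs in $M_i$.

Suppose that the next step instantiates $(q,\vec r)$. Then the terms $\vec r^{\,\circ}$ occur in $M_i$, and $(q^*,\vec r^{\,\circ})$ is matched by Lemma 3(b). Let $S_d$ be the set of tuples at which $B_i$ has $d$. By Lemma 4, $I(B_i,S)$ satisfies the equalities of $M_i$. So $\vec r^{\,\circ}\approx_{M_i}\vec s^{\,\circ}$ implies $\vec r\approx_{B_i}\vec s$, and $(q^*,\vec r^{\,\circ})$ is enabled. Each of the infinitely many (inst) steps thus yields a round. ∎

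## D Proof of Theorem 4

*Termination.* Fix a trace of $(W_k,\varphi_k)$. We show by induction on $j$ that the copies $q^j$ are instantiated finitely often. Each variable of $q^j$ is a direct argument of a trigger term with head $f_{j-1}$. This symbol appears only in the query and in the bodies of copies with superscript below $j$. By Lemma 1(b) and the induction hypothesis, all bindings for $q^j$ are congruent to members of one finite set, so Lemma 1(c) applies.

Theorems 2 and 3 now give termination and agreement. The answer is *unsat* exactly when $(W_k,\varphi_k)$ is not open.

*Monotonicity.* A saturated branch for $(W_{k+1},\varphi_{k+1})$ is also saturated for $(W_k,\varphi_k)$.

*Soundness.* Let $B$ be consistent and saturated for $(W,\varphi)$. Add $f_i(\vec u)=f_i(\vec u)$ for every $f(\vec u)$ occurring in $B$ and every $i\le k$. The result is consistent. If $(q^j,\vec r)$ is matched in it, then $(q,\vec r)$ is matched in $B$ by Lemma 1(a). So the result is saturated for $(W_k,\varphi_k)$. Hence the answer *unsat* implies that $(W,\varphi)$ is not open, and so that $W\wedge\varphi$ is unsatisfiable.

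*Convergence.* Suppose that each $(W_k,\varphi_k)$ has a consistent saturated branch $B_k$. Fix a non-principal ultrafilter on the positive integers, and say "for most $k$" for a set that belongs to it.

Call a $\Sigma$-term $f(\vec u)$ *$j$-marked* in $B_k$ if $f_i(\vec u)$ is known in $B_k$ whenever $j\le i\le k$. Let $B$ consist of the $\Sigma$-literals $l$ for which there is a $j$ such that, for most $k$, $l\in B_k$ and all subterms of $l$ are $j$-marked in $B_k$. Every finite subset of $B$ lies in some $B_k$, so $B$ is consistent by compactness.

Let $(q,\vec r)$, with $q\in W$, be matched in $B$ through $T$. The match uses finitely many literals. By Lemma 1(a), there is therefore a $j$ such that all subterms of $T[\vec r]$ are $j$-marked in most $B_k$. So $(q^{j+1},\vec r)$ is matched in most $B_k$.

Each clause of $q$ has finitely many disjuncts, so one of them, $d$, satisfies $d^{j+1}[\vec r]\subseteq B_k$ for most $k$. Every subterm of $d[\vec r]$ is either marked by $d^{j+1}[\vec r]$ or is a subterm of $T[\vec r]$. Hence $d[\vec r]\subseteq B$. The query is treated in the same way, using $d^0$. So $B$ is saturated, and $(W,\varphi)$ is open. ∎
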